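# Pan-Private Density Estimation When the Intruder Writes the Rest of the Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

A pan-private streaming algorithm protects its users from an intruder who controls the input and reads the algorithm's memory once. The known accuracy guarantees, however, assume a stream that is fixed in advance. We ask how accurately the density of a stream can be estimated if the intruder chooses the remaining updates after reading the memory.

We determine the answer for every fixed privacy budget $\varepsilon$, as the number of users grows. The optimal additive error tends to $1/(2e^\varepsilon+2)$ if the intrusion is announced, and to $1/(e^\varepsilon+2)$ if it is not. Both lower bounds hold for estimators with unlimited memory. The first is achieved by a polynomial-time intruder, even against estimators that are only computationally private. For small $\varepsilon$, the standard estimators can be made as inaccurate as the constant answer $1/2$. We attain both bounds by adding a correction term to the Optimal Bernoulli bitarray of Digalakis.

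## 1 Introduction

> "...they should also consider the white-box adversarial model where the future inputs depend on previous information..."
>
> Ajtai et al. [1], on pan-private distinct counting

The *density* of a stream is the fraction of a universe of $n$ users that appears in it. Dwork et al. [10] showed how to estimate it while keeping the memory of the algorithm differentially private. They store one noisy bit per sampled user, and redraw the bit whenever that user arrives. Digalakis [6] tuned the two distributions of this bit so that no privacy budget is wasted, obtaining the Optimal Bernoulli Density Estimator. When all users are sampled, the error of these estimators is $O(n^{-1/2})$ for fixed $\varepsilon$.

The privacy and accuracy theorems for these estimators concern different adversaries. Privacy holds against someone who chooses the input and reads the memory. Accuracy holds when the input is independent of the memory. But an intruder who has read the bitarray can, for instance, send back exactly those users whose bit is $1$. No new user appears, and the estimate drops.

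We therefore ask: *how much accuracy can survive the intrusion?*

### 1.1 Organization & Contributions

In **Section 2**, we define the *robust error* of an estimator, which is its worst-case expected absolute error against such an intruder, and we review related work. Our main result is the following.

**Theorem 1.1.** *Fix $\varepsilon>0$. Let $n\to\infty$, and let the stream length $T$ satisfy $T\ge 3n$ and $\log T=o(n^{1/5})$. The smallest robust error of an $\varepsilon$-pan-private density estimator is*
$$\frac{1}{2e^\varepsilon+2}+o(1)\quad\text{for an announced intrusion,}\qquad \frac{1}{e^\varepsilon+2}+o(1)\quad\text{for an unannounced intrusion.}$$

For example, at $\varepsilon=0.4$ the two limits are about $0.20$ and $0.29$.

In **Section 3**, we examine the existing estimators.

- For $\varepsilon\le 0.48$, an intruder can make a stream that contains every user look exactly like the empty stream (Theorem 3.1).
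- We identify the information that the bitarray retains after any attack (Lemma 3.2).

In **Section 4**, we treat announced intrusions.

- We give one efficient intruder that forces the first bound on every estimator (Theorem 4.1).
- We give a matching estimator (Theorem 4.2).

In **Section 5**, we treat unannounced intrusions.

- We prove the second bound, using two intruders who strike at different times (Theorem 5.2).
- We give a matching estimator (Theorems 5.4 and 5.7).

In **Section 6**, we conclude and state what remains open.

## 2 Accuracy after an Intrusion

### 2.1 Basic Definitions

The universe is $\mathcal U=\{1,\dots,n\}$. A stream is a sequence $(s_1,\dots,s_T)$ over $\mathcal U\cup\{\bot\}$, where $\bot$ means that nobody arrives. Two streams are *adjacent* if they coincide once all occurrences of some user are replaced by $\bot$. Thus privacy is at the user level and the clock is public, as in [13].

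An estimator has a random initial state $Z_0$. It computes $Z_t$ from $(t,Z_{t-1},s_t)$, and an output $\tilde d\in[0,1]$ from $Z_T$. Each computation uses fresh coins, which are forgotten unless they are stored in the state.

An intrusion at time $\tau\in\{0,\dots,T\}$ reveals $Z_\tau$. If it is *announced*, the estimator is told immediately afterwards and may change its behavior. If it is *unannounced*, the estimator is told nothing.

**Definition 2.1 (Privacy).** An estimator is *$\varepsilon$-pan-private* if, for every $\tau$, every pair of adjacent streams $\mathcal S,\mathcal S'$ and every event $E$,
$$\mathbb P_{\mathcal S}[(Z_\tau,\tilde d)\in E]\le e^\varepsilon\,\mathbb P_{\mathcal S'}[(Z_\tau,\tilde d)\in E].$$
It has an *$(\varepsilon,\delta)$-private state* if, under the same quantifiers, $\mathbb P_{\mathcal S}[Z_\tau\in E]\le e^\varepsilon\,\mathbb P_{\mathcal S'}[Z_\tau\in E]+\delta$.

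Our estimators satisfy the first condition. Our lower bounds assume only the second, which is weaker.

**Definition 2.2 (Robust error).** An *intruder* chooses $\tau$ and $s_1,\dots,s_\tau$, observes $Z_\tau$, and then chooses $s_{\tau+1},\dots,s_T$. It may be randomized. The *robust error* of an estimator is the supremum of $\mathbb E|\tilde d-d|$ over all intruders, where $d$ is the density of the whole stream.

| Notation | Description |
|---|---|
| $d(r,t)$ | Density of the window $(r,t]$, that is, of $s_{r+1},\dots,s_t$ |
| $d_1,\ d_2,\ d$ | $d(0,\tau)$, $d(\tau,T)$ and $d(0,T)$ |
| $\langle A\rangle$ | A pass of $n$ updates, whose $u$-th update is $u$ if $u\in A$ and $\bot$ otherwise |
| $q_\varepsilon$ | $1/(e^\varepsilon+1)$ |
| $\operatorname{clip}(x)$ | The point of $[0,1]$ nearest to $x$ |

Streams shorter than $T$ are padded with $\bot$.

### 2.2 Related Work

Pan-private density estimation is due to Dwork et al. [10], and was refined by Digalakis [6] and by Digalakis, Karystinos and Garofalakis [7]. Mir et al. [17] and Balcer et al. [2] prove lower bounds of order $n^{-1/2}$ for fixed $\varepsilon$. All these results measure accuracy on fixed streams.

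Ajtai et al. [1] introduce white-box adversaries, who see the state and the coins of a streaming algorithm at all times. They study space rather than privacy. In the remark quoted above, they suggest that pan-private algorithms be examined in such a model. We are not aware of any work that does so. Hardt and Woodruff [12] and Cohen et al. [5] attack sketches through many adaptive queries, exploiting their small size. We place no restriction on size or structure.

The closest earlier lower bound is the exponential-time attack of Dinur and Nissim [8]. It shows that a private summary cannot answer *all* subset-count queries with error $o(n)$, so some constant error is to be expected against an unbounded intruder. Our contributions are the exact constants, their dependence on the announcement, the estimators that attain them, and the polynomial running time of the first attack. The polynomial-time attack in [8] requires error $o(\sqrt n)$.

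We borrow several tools:

- Algorithm 1 biases a function one coordinate at a time, as in the tampering attacks of Mahloujifar and Mahmoody [14]. Its analysis combines next-bit prediction (Yao [19]) with the unpredictability of a bit given a private view (McGregor et al. [15]).
- Lemma 5.1 uses the update rule of Metropolis et al. [16].
- Algorithm 3 uses dyadic decompositions [4, 9], a random-sign frequency estimator in the style of Bassily and Smith [3], and noisy threshold tests related to the sparse vector technique [11]. It also uses the standard device of mixing in a uniform distribution to obtain pure privacy.

## 3 Resampling Density Estimators

A *resampling estimator* stores a sample of users and one entry per sampled user. The entries are initially independent with law $f_{init}$. An entry is redrawn from $f_{upd}$ whenever its user arrives. The output is computed from the final state. Dwork's estimator, and the Optimal Bernoulli and Laplace estimators of [6], all have this form.

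### 3.1 Erasing a Full Stream

**Theorem 3.1.** *Let $T\ge2n$, and let $R=f_{init}/f_{upd}$ satisfy $\sup R-\inf R\le1$. Then the resampling estimator has robust error at least $1/2$. This holds whenever $e^{-\varepsilon}\le R\le e^{\varepsilon}$ and $\varepsilon\le\log\frac{1+\sqrt5}{2}\approx0.481$.*

*Proof.* The intruder sends $\langle\mathcal U\rangle$ and reads the entries. It then resends each sampled user independently, with probability $\sup R-R(z)$ if that user's entry is $z$. Since $R$ has mean $1$ under $f_{upd}$, the overall probability of resending a user is $\sup R-1$. The final entries are therefore independent, with law
$$f_{upd}(z)\bigl(1-\sup R+R(z)\bigr)+(\sup R-1)f_{upd}(z)=f_{init}(z).$$
So the output has the same law as on the empty stream, while the two densities are $1$ and $0$. For the last claim, $e^\varepsilon-e^{-\varepsilon}\le1$ in the stated range. ∎

### 3.2 What the Bitarray Still Knows

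By the *bitarray with budget $\varepsilon_0$* we mean the Optimal Bernoulli state of [6], kept for all $n$ users. With $q=q_{\varepsilon_0}$, each bit starts as $\text{Bernoulli}(q)$ and is redrawn as $\text{Bernoulli}(1-q)$ when its user arrives. This state is $\varepsilon_0$-private, because $(1-q)/q=e^{\varepsilon_0}$. Let $\bar b_t$ be the average of the bits at time $t$.

**Lemma 3.2.** *For every intruder there is a random variable $\xi\ge0$, with $\mathbb E\xi\le\frac{3}{2\sqrt n}$, such that*
$$-q-\xi\ \le\ d-\bar b_T-q(d_1+d_2)\ \le\ \xi .$$

*Proof.* Let $S_1$ and $S_2$ be the sets of users appearing in $(0,\tau]$ and $(\tau,T]$. We define three counts:

- $N^-$ is the number of users in $S_1$ whose bit at time $\tau$ is $0$.
- $N^+$ is the number of users outside $S_1$ whose bit at time $\tau$ is $1$.
- $N^0$ is the number of users in $S_2$ whose final bit is $0$.

Bits outside $S_2$ do not change after time $\tau$, so
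$$N^0-N^+\le n(d-\bar b_T)\le N^0+N^-.$$
The inequalities follow with
$$\xi=|N^-/n-qd_1|+|N^+/n-q(1-d_1)|+|N^0/n-qd_2|.$$
Given the prefix, $N^-$ and $N^+$ are binomial with means $qd_1n$ and $q(1-d_1)n$. The final bits of $S_2$ are drawn after the intruder has chosen the stream. Hence, given that choice, $N^0$ is binomial with mean $qd_2n$. Each of the three variances is at most $n/4$. ∎

Thus, an estimator that knows $d_1+d_2$ can place $d$ in an interval of length about $q$. Our two estimators differ in how they learn about $d_1+d_2$.

## 4 Announced Intrusions

### 4.1 An Efficient Intruder

An intruder who holds $Z_\tau$ can run its own copy of the estimator from that state. For each user in turn, our intruder measures how much that user would move the estimate. It compares this with the user's true effect on the density, and acts on the difference.

> **Algorithm 1: Conditional Expectation Intruder**
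>
> **Input:** Tolerance $\gamma\in(0,1)$.
>
> 1. Draw a uniform set $X\subseteq\mathcal U$ and a uniform sign $\sigma$. Let $a_u=\mathbf 1(u\notin X)$.
> 2. Send $\langle X\rangle$ and read $Z=Z_n$.
> 3. For $u=1,\dots,n$:
>    - For each $c\in\{0,1\}$, simulate the estimator $k=\lceil n^2/\gamma^2\rceil$ times from $Z$, including any announcement. Each simulation uses the pass with indicator vector $(y_1,\dots,y_{u-1},c,\text{fresh uniform bits})$. Let $m_c$ be the average output.
>    - Set $\hat g_u=n(m_1-m_0)$ and $y_u=\mathbf 1\bigl(\sigma(\hat g_u-a_u)>0\bigr)$.
> 4. Send $\langle\{u:y_u=1\}\rangle$.

**Theorem 4.1.** *Let $T\ge2n$. Against any estimator with an $(\varepsilon,\delta)$-private state, whether or not the intrusion is announced, Algorithm 1 uses $O(n^3/\gamma^2)$ simulations and achieves*
$$\mathbb E|\tilde d-d|\ \ge\ \frac{1-\delta}{2e^\varepsilon+2}-\frac\gamma2 .$$
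*If the estimator runs in time polynomial in $n$, and $1/\gamma$ is polynomial in $n$, it suffices that the privacy inequality hold for polynomial-size tests.*

*Proof.* Let $F(y_1,\dots,y_u)$ be the expected output from state $Z$, when the indicator vector of the second pass begins with $y_1,\dots,y_u$ and is otherwise uniform. Put
$$g_u=n\bigl(F(y_{<u},1)-F(y_{<u},0)\bigr).$$
Then $F(y_{\le u})-F(y_{<u})=(y_u-\frac12)g_u/n$. Also, $nd=|X|+\sum_ua_uy_u$. Telescoping gives
$$F(y)-d=e_0+\frac1n\sum_{u}\Bigl(y_u-\frac12\Bigr)(g_u-a_u),\qquad e_0=F(\emptyset)-\frac{|X|}{n}-\frac1{2n}\sum_ua_u .$$
The term $e_0$ is independent of $\sigma$, so $\mathbb E[\sigma e_0]=0$. By the choice of $y_u$,
$$\sigma\Bigl(y_u-\frac12\Bigr)(\hat g_u-a_u)=\frac12|\hat g_u-a_u|.$$
Outputs lie in $[0,1]$, so $\mathbb E|\hat g_u-g_u|\le n/\sqrt{2k}\le\gamma$. The real estimator uses fresh coins, so its output has conditional mean $F(y)$. Hence
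$$\mathbb E|\tilde d-d|\ \ge\ \mathbb E[\sigma(F(y)-d)]\ \ge\ \frac1{2n}\sum_u\mathbb E|\hat g_u-a_u|-\frac\gamma2. \tag{1}$$

Now fix $u$, $\sigma$ and all $a_v$ with $v\ne u$. Algorithm 1 computes $\hat g_u$ before it consults $a_u$, so $\hat g_u$ is a randomized function of $Z$ alone. Consider the test that guesses $a_u=1$ with probability $\operatorname{clip}(\hat g_u)$. Let $\alpha_c$ be its error probability when $a_u=c$. The two prefixes are adjacent, so
$$1-\alpha_0\le e^\varepsilon\alpha_1+\delta,\qquad 1-\alpha_1\le e^\varepsilon\alpha_0+\delta.$$
Adding these gives $(\alpha_0+\alpha_1)/2\ge(1-\delta)q_\varepsilon$. Therefore
$$\mathbb E|\hat g_u-a_u|\ge\mathbb E|\operatorname{clip}(\hat g_u)-a_u|\ge(1-\delta)q_\varepsilon,$$
and (1) yields the bound. Privacy was applied only to these tests, each of which runs part of Algorithm 1. This proves the last claim. ∎

In particular, computational differential privacy in the indistinguishability sense of Mironov et al. [18] does not lower the bound.

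### 4.2 Estimator & Analysis

An announcement tells the estimator where to split the stream. There is only one intrusion, so whatever is stored afterwards is never seen.

> **Algorithm 2: Density Estimator for an Announced Intrusion**
>
> 1. Maintain the bitarray with budget $\varepsilon_0=\varepsilon-n^{-1/2}$, and let $q=q_{\varepsilon_0}$.
> 2. At the announcement (or at time $T$, if none comes), store $\hat d_1=(\bar b_\tau-q)/(1-2q)$. From then on, also record the set of arriving users, which gives $d_2$ exactly.
> 3. Return $\tilde d=\operatorname{clip}\bigl(\bar b_T+q(\hat d_1+d_2-\tfrac12)+\text{Laplace}(0,2/\sqrt n)\bigr)$.

**Theorem 4.2.** *If $n\ge4/\varepsilon^2$, Algorithm 2 is $\varepsilon$-pan-private against an announced intrusion. For every $T$, its robust error is at most*
$$\frac1{2e^\varepsilon+2}+O\Bigl(\frac{1+1/\varepsilon}{\sqrt n}\Bigr).$$

*Proof.* We begin with *privacy*. The state $Z_\tau$ is $\varepsilon_0$-private. Suppose two streams differ in user $u$. Condition on $Z_\tau$ and on the final bits of all other users. Whatever $u$'s later updates and final bit are, $\bar b_T+q(\hat d_1+d_2)$ lies in a fixed interval of length $2/n$. The output therefore costs a further $n^{-1/2}$ of the budget.

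We proceed with *accuracy*. The estimate $\hat d_1$ is unbiased, with standard deviation at most $1/(2(1-2q)\sqrt n)$. Here $1-2q\ge\tanh(\varepsilon/4)$. By Lemma 3.2,
$$\mathbb E|\tilde d-d|\le \frac q2+\mathbb E\xi+q\,\mathbb E|\hat d_1-d_1|+\frac2{\sqrt n}.$$
Finally, $q\le q_\varepsilon+1/(4\sqrt n)$. ∎

## 5 Unannounced Intrusions

### 5.1 Two Intruders with the Same Output

We first show that a private state always has a second explanation, which is almost disjoint from the true one.

**Lemma 5.1.** *Let $X$ contain each element of a finite set $V$ independently with probability $q_\varepsilon$. Let $Z$ be an $(\varepsilon,\delta)$-differentially private function of $X$. From $(X,Z)$ one can sample a set $X'\subseteq V$ such that $(X',Z)$ has the same law as $(X,Z)$, and $\mathbb E|X\cap X'|\le\delta q_\varepsilon|V|$.*

*Proof.* Let $p_Y$ be the density of $Z$ given $X=Y$, with respect to a common dominating measure. Let $\mu(Y,z)=\mathbb P[X=Y]\,p_Y(z)$.

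Start from $X$ and visit each $u\in V$ once, in a fixed order. Replace the current set $Y$ by $Y\triangle\{u\}$ with probability
$$\min\{1,\ \mu(Y\triangle\{u\},Z)/\mu(Y,Z)\}.$$
The mass moved between two sets is the same in both directions, so every step preserves $\mu$. Let $X'$ be the final set.

An element $u$ lies in $X\cap X'$ exactly when it is present at its own step and is not removed. Since the law before that step is $\mu$, this has probability
$$\sum_{Y\not\ni u}\int\bigl(\mu(Y\cup\{u\},z)-\mu(Y,z)\bigr)^+
=q_\varepsilon\sum_{Y\not\ni u}\mathbb P[X\setminus\{u\}=Y]\int\bigl(p_{Y\cup\{u\}}-e^\varepsilon p_Y\bigr)^+ .$$
We used $1-q_\varepsilon=e^\varepsilon q_\varepsilon$. By privacy, each integral on the right is at most $\delta$. ∎

**Theorem 5.2.** *Let $T\ge3n$. Under an unannounced intrusion, every estimator with an $(\varepsilon,\delta)$-private state has robust error at least $(1-\delta)/(e^\varepsilon+2)$.*

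*Proof.* Put $w=1/(e^\varepsilon+2)$, and note that $q_\varepsilon(1-w)=w$. Place each user independently in one of three sets $A,B,C$, with probabilities $w$, $e^\varepsilon w$ and $w$. Our reference stream is
$$\langle A\rangle\,\langle B\rangle\,\langle B\rangle .$$
We construct two intruders. Each draws $(A,B,C)$ and produces the same output law as the reference stream.

*The first intruder* sends $\langle A\rangle$ and reads $Z_n$. Given $C$, the set $A$ contains each element of $V=\mathcal U\setminus C$ independently with probability $q_\varepsilon$. The intruder applies Lemma 5.1 to obtain $A'$, sets $B'=V\setminus A'$, and sends $\langle B'\rangle\langle B'\rangle$.

The pair $(Z_n,B')$ has the law of $(Z_n,B)$, so the output has the reference law. The number of distinct users sent is $|B'|+|A\cap A'|$. Hence
$$\mathbb E\,d\le1-2w+\delta w.$$

*The second intruder* sends $\langle A\rangle\langle B\rangle$ and reads $Z_{2n}$. Given $A$, the set $C$ contains each element of $V=\mathcal U\setminus A$ independently with probability $q_\varepsilon$. Since $B=V\setminus C$, the state is a private function of $C$. The intruder applies Lemma 5.1 to obtain $C'$, sets $B''=V\setminus C'$, and sends $\langle B''\rangle$.

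The pair $(Z_{2n},B'')$ has the law of $(Z_{2n},B)$, so the output again has the reference law. Only the users in $C\cap C'$ were never sent. Hence
$$\mathbb E\,d\ge1-\delta w.$$

The two expected outputs are equal, while the two expected densities differ by at least $2w(1-\delta)$. One of the intruders therefore causes error at least $w(1-\delta)$. ∎

### 5.2 The Estimator

Without an announcement, we do not know where to split the stream. It turns out to be enough to compute a number $W$ that satisfies, up to small errors,
$$d_1+d_2\ \le\ W\ \le\ d_1+d_2+d. \tag{2}$$

Call a window $(r,t]$ *clean* if $t\le\tau$ or $r\ge\tau$. We use a sketch that estimates every clean window well, although we do not know which windows are clean. A family of monitors then extracts $W$ from these estimates. Both components use a vanishing share of the budget.

Throughout the rest of this section, $T\ge n$ and $L=\lfloor\log_2T\rfloor+1$. The parameter $\gamma$ is the reciprocal of a positive integer and satisfies
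$$n\ge(8L/\gamma)^5,\qquad 3\gamma<\varepsilon. \tag{3}$$

**The window sketch.** The dyadic intervals of level $j\in\{0,\dots,L-1\}$ are the intervals $(i2^j,(i+1)2^j]$, $i\ge0$. At the first time step of each dyadic interval $I$, we draw and store independent uniform signs $h_{u,I}$, one per user. An intruder thus knows nothing about the signs of intervals that have not begun.

Each user $u$ has cells $c_{u,0},\dots,c_{u,L-1}\in\{\pm1\}$, initially independent and uniform. Let $\eta=\gamma/(3L)$. When $u$ arrives at time $t$, each $c_{u,j}$ is redrawn independently with mean $\eta h_{u,I}$, where $I$ is the level-$j$ interval containing $t$.

Fix a partition $D(r,t)$ of each window into at most $2L$ dyadic intervals. Using the cells at time $t$, define
$$\hat d(r,t)=\frac1{\eta n}\sum_{u\in\mathcal U}\ \sum_{I\in D(r,t)}h_{u,I}\,c_{u,\operatorname{level}(I)} .$$
The contribution of any one user lies in $[-\Delta/2,\Delta/2]$, where $\Delta=12L^2/(\gamma n)$.

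**The monitors.** There is one monitor for each pair $(v_1,v_2)\in\{0,\gamma,2\gamma,\dots,1\}^2$, so there are at most $4/\gamma^2$ of them. A monitor waits for a window denser than $v_1$, and then for a later window denser than $v_2$.

Its state $\omega$ lies in $\Omega=\{\mathsf{wait},\mathsf{dead},1,\dots,T\}$ and starts at $\mathsf{wait}$. At time $t$, it acts as follows.

| Current state | Excess $z$ | State after firing |
|---|---|---|
| $\mathsf{wait}$ | $\max_{0\le r<t}\hat d(r,t)-v_1$ | $t$ |
| a time $t_1<t$ | $\max_{t_1\le r<t}\hat d(r,t)-v_2$ | $\mathsf{dead}$ |

In these two cases it *fires* with probability
$$\phi(z)=\tfrac12\min\bigl\{1,\ e^{2L(z-2\gamma)/\gamma}\bigr\}.$$
In any other state it does nothing.

To *shake* a monitor is to reset $\omega$, with probability $T^{-2}$, to a uniform element of $\Omega$. All monitors use independent coins, and they store nothing but $\omega$.

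> **Algorithm 3: Density Estimator for an Unannounced Intrusion**
>
> 1. Initialize the bitarray with budget $\varepsilon_0=\varepsilon-3\gamma$, and let $q=q_{\varepsilon_0}$. Initialize the window sketch and the monitors. Shake every monitor.
> 2. For $t=1,\dots,T$: update the bitarray and the window sketch with $s_t$, let every monitor act, and shake every monitor.
> 3. Shake every monitor once more. Let $W$ be the minimum of $v_1+v_2+\max\{v_1,v_2\}$ over the monitors that are not dead ($W=3$ if all are dead).
> 4. Draw $\nu\sim\text{Laplace}(0,1/(\gamma n))$ and return $\tilde d=\operatorname{clip}\Bigl(\dfrac{\bar b_T+\nu+qW}{1+q}\Bigr)$.

The algorithm runs in time polynomial in $n$ and $T$.

### 5.3 Privacy Analysis

The usual sparse vector analysis relies on a secret noisy threshold, which an intruder would see. Our monitors keep no secret, and we analyze them directly.

**Lemma 5.3.** *Fix $\tau$ and all the signs. Consider two histories of the cells that differ, arbitrarily, in the cells of one user. The joint laws of all monitor states at time $\tau$ and after the last shake, under these two histories, are within a factor $e^\gamma$ of each other.*

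*Proof.* Consider one monitor, and let $P$ and $P'$ be its laws under the two histories. A *run* $\rho$ lists the times at which it fires, together with the times and values of its resets.

We first compare the probabilities of a single run. Along $\rho$, the excesses under the two histories differ by at most $\Delta$. Hence the firing probabilities $\phi,\phi'\le\frac12$ are within a factor $e^\kappa$, where
$$\kappa=\frac{2L\Delta}\gamma=\frac{24L^3}{\gamma^2n}\le\frac14 .$$
It follows that $\phi'\ge e^{-\kappa}\phi\ge\phi^{1+4\kappa}$. By Bernoulli's inequality, we also have
$$(1-\phi)^{1+4\kappa}\le(1-\phi)(1-4\kappa\phi)\le1-(1+2\kappa)\phi\le1-e^\kappa\phi\le1-\phi' .$$
The shakes have the same law under both histories. Multiplying all the factors gives
$$P'(\rho)\ge P(\rho)^{1+4\kappa}. \tag{4}$$

We next discard the unlikely runs. There are $T+2$ shakes, so the probability of ten or more resets is at most $\binom{T+2}{10}T^{-20}\le T^{-10}$. A run with at most nine resets has at most twenty firings. The number of such runs is at most
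$$(T+1)^{20}\bigl((T+2)^2+1\bigr)^9\le T^{67}.$$
Therefore, the runs with $P(\rho)<T^{-77}$ have total $P$-probability at most $2T^{-10}$. By (4), every other run satisfies $P'(\rho)\ge T^{-308\kappa}P(\rho)$.

Let $E$ be the event that the two observed states take a given pair of values. Each observation directly follows its own shake, so $P(E)\ge(T^{-2}/(T+2))^2\ge T^{-8}$. Hence
$$P'(E)\ge T^{-308\kappa}\bigl(P(E)-2T^{-10}\bigr)\ge T^{-308\kappa}(1-2T^{-2})\,P(E).$$
The same holds with $P$ and $P'$ exchanged.

Given the history, the monitors are independent. By (3), their total privacy loss is at most
$$\frac4{\gamma^2}\Bigl(308\kappa L+\frac4{T^2}\Bigr)\le\frac{8^5L^5}{\gamma^4n}\le\gamma.\qquad∎$$

**Theorem 5.4.** *Algorithm 3 is $\varepsilon$-pan-private.*

*Proof.* Let two streams differ in user $u$. Condition on all signs, and on the histories of the bits and cells of all other users. These have the same law under both streams.

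Let $H$ be the history of $u$'s bit and cells, and let $H_\tau$ be their values at time $\tau$. The bit costs $\varepsilon_0$. The $L$ cells are independent with means in $[-\eta,\eta]$, so together they cost at most $L\log\frac{1+\eta}{1-\eta}\le3L\eta=\gamma$.

Let $Y$ consist of the monitor states at time $\tau$, the final monitor states, and $\bar b_T+\nu$. Changing $H$ moves $\bar b_T$ by at most $1/n$. By Lemma 5.3 and the Laplace mechanism, the laws of $Y$ given *any* two values of $H$ are within a factor $e^{2\gamma}$. So, for every value $x$ and event $E$,
$$\begin{aligned}
\mathbb P_{\mathcal S}[H_\tau=x,\,Y\in E]&\le e^{\varepsilon_0+\gamma}\,\mathbb P_{\mathcal S'}[H_\tau=x]\cdot e^{2\gamma}\min_H\mathbb P[Y\in E\mid H]\\
&\le e^{\varepsilon}\,\mathbb P_{\mathcal S'}[H_\tau=x,\,Y\in E].
\end{aligned}$$
The pair $(Z_\tau,\tilde d)$ is a function of $(H_\tau,Y)$ and of the variables on which we conditioned. ∎

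### 5.4 Accuracy Analysis

Fix an intruder, and let $N=\lceil\gamma n\rceil\le2\gamma n$. Let $G$ be the event that the following four conditions hold:

1. Every clean window satisfies $|\hat d(r,t)-d(r,t)|\le\gamma$.
2. No monitor is reset.
3. No monitor fires at a step where its excess is at most $\gamma$.
4. No monitor has excess at least $2\gamma$ for $N$ consecutive steps without firing.

**Lemma 5.5.** $\mathbb P[G]\ge1-\gamma$.

*Proof.* Consider a clean window $(r,t]$. If $t\le\tau$, condition on $\tau$ and the prefix. If $r\ge\tau$, condition on the execution up to time $\tau$ and on the whole stream. In both cases the updates up to time $t$ are fixed, the signs of the intervals in $D(r,t)$ are still uniform, and the contributions of different users are independent.

Let $I\in D(r,t)$. If the last arrival of $u$ up to time $t$ lies in $I$, then $h_{u,I}\,c_{u,\operatorname{level}(I)}$ has mean $\eta$. Otherwise the cell is independent of $h_{u,I}$, and the mean is $0$. Summing over $I$ and $u$ shows that $\hat d(r,t)$ has mean $d(r,t)$. By Hoeffding's inequality, a union bound and (3), condition 1 fails with probability at most
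$$2T^2\exp\Bigl(-\frac{2\gamma^2}{n\Delta^2}\Bigr)=2T^2\exp\Bigl(-\frac{\gamma^4n}{72L^4}\Bigr)\le2T^2e^{-400L}\le\frac1T .$$

For a single monitor, conditions 2, 3 and 4 fail with probabilities at most
$$\frac{T+2}{T^2}\le\frac2T,\qquad Te^{-2L}\le\frac1T,\qquad T2^{-N}\le\frac1T,$$
respectively. The total failure probability is at most $1/T+16/(\gamma^2T)\le\gamma$. ∎

We now prove the precise form of (2).

**Lemma 5.6.** *On the event $G$,*
$$d_1+d_2-15\gamma\ \le\ W\ \le\ d_1+d_2+d+3\gamma .$$

*Proof.* We begin with the *upper bound*. Round $d_1$ and $d_2$ up to grid values $v_1$ and $v_2$, and consider that monitor. Up to time $\tau$, it examines only clean windows of density at most $d_1$. By conditions 1 and 3, it does not fire. If it fires after time $\tau$, it subsequently examines only clean windows of density at most $d_2$, so it does not fire again. It is therefore not dead at the end. Since $\max\{d_1,d_2\}\le d$, the upper bound follows.

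For the *lower bound*, take any monitor $(v_1,v_2)$ that is not dead at the end. Let $t_1$ be its firing time, or $T$ if it never fires. Call $(0,t_1]$ phase 1 and $(t_1,T]$ phase 2. We claim that every clean window inside phase $i$ has density at most $v_i+5\gamma$.

Suppose that $(r,t]$ violates this. One update changes a density by at most $1/n$, so $t-r>5\gamma n>N$. For each $t'\in\{t-N,\dots,t-1\}$, the window $(r,t']$ is then clean and has density greater than $v_i+3\gamma$. By condition 1, the excess is at least $2\gamma$ at these $N$ steps. The monitor fires at none of them, which contradicts condition 4. This proves the claim.

The times $\tau$ and $t_1$ cut the stream into three windows, possibly empty. Each is clean and lies inside one phase.

- If $t_1\ge\tau$, then $d_1+d_2\le d(0,\tau)+d(\tau,t_1)+d(t_1,T)\le2v_1+v_2+15\gamma$.
- If $t_1<\tau$, then $d_1+d_2\le d(0,t_1)+d(t_1,\tau)+d(\tau,T)\le v_1+2v_2+15\gamma$.

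In both cases $d_1+d_2\le v_1+v_2+\max\{v_1,v_2\}+15\gamma$. Taking the minimum over the monitors that are not dead gives the lower bound. ∎

**Theorem 5.7.** *Under an unannounced intrusion, Algorithm 3 has robust error at most*
$$\frac1{e^\varepsilon+2}+11\gamma .$$

*Proof.* Let $U=\bar b_T+\nu+qW$ and $\zeta=\xi+|\nu|+8\gamma$, with $\xi$ as in Lemma 3.2. Since $q\le\frac12$, Lemmas 3.2 and 5.6 give, on $G$,
$$d-\zeta\ \le\ U\ \le\ (1+q)d+q+\zeta .$$
As $d\le1$, it follows that $|U-(1+q)d|\le q+\zeta$. Hence, on $G$,
$$|\tilde d-d|\le\frac q{1+q}+\zeta=\frac1{e^{\varepsilon_0}+2}+\zeta .$$
By (3), $\mathbb E\zeta\le\frac3{2\sqrt n}+\frac1{\gamma n}+8\gamma\le9\gamma$. The complement of $G$ contributes at most $\gamma$ to the error. Finally, $x\mapsto1/(e^x+2)$ is $\frac18$-Lipschitz, so replacing $\varepsilon_0$ by $\varepsilon$ costs at most $3\gamma/8$. ∎

*Proof of Theorem 1.1.* The announced case follows from Theorem 4.2 and from Theorem 4.1 with $\delta=0$ and $\gamma\to0$. For the unannounced case, take $1/\gamma=\lfloor n^{1/5}/(8L)\rfloor$. Then $\gamma=O(n^{-1/5}\log T)=o(1)$, and (3) holds for large $n$. Theorems 5.2, 5.4 and 5.7 complete the proof. ∎

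## 6 Conclusions & Future Work

One look at the memory raises the optimal error of pan-private density estimation from order $n^{-1/2}$ to a constant, and we have determined that constant for both kinds of intrusion. Being told about the intrusion reduces the error by the factor $(2e^\varepsilon+2)/(e^\varepsilon+2)$, which ranges from $4/3$ to $2$. Relaxing to $(\varepsilon,\delta)$-privacy with $\delta=o(1)$ changes neither limit. In both models, it is optimal to spend almost the whole budget on the Optimal Bernoulli bitarray.

Three questions remain open.

- The intruders of Theorem 5.2 evaluate likelihood ratios of the state, which may be computationally hard. For polynomial-time unannounced intruders, our results only place the optimal error between the two constants.
- Algorithm 3 stores $O(nT)$ signs, and its guarantee requires very large $n$. It would be useful to attain the same limit with a practical estimator.
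- Algorithm 3 relies on the public clock. We do not know whether $1/(e^\varepsilon+2)$ is attainable when adjacency deletes a user's updates, so that the length of the stream must also be hidden.
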